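# Overflow-Controlled Lasso Screening: Exact Solutions in Sublinear Time per Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening shrinks a lasso problem, but it first correlates a dual point with each of the $p$ features. Solving $p$ instances that share a dictionary therefore costs at least $p^2$ operations, however many features are rejected. We show that this cost can be avoided. Suppose that each dual solution has norm at most $C$ and that $p^{o(1)}$ of its constraints have slack below $R$. For any dictionary in dimension $p^{o(1)}$, we solve $p$ such instances exactly and deterministically in time $p^{2-c\xi+o(1)}$, where $c>0$ is an absolute constant and $\xi=\operatorname{artanh}\sqrt R\,\big/\log\frac{C}{R(1-R)}$. Under the Strong Exponential Time Hypothesis, the saving in the exponent must vanish as $\xi\to0$. For every restricted isometry matrix, we obtain sublinear amortized lasso decoding with an exponent that does not deteriorate as the sparsity grows. The main tool is a feedback rule that turns an overflow of the screened dictionary into a step toward the dual solution.

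## 1 Introduction

Sparse coding explains a data point $y\in\mathbb R^n$ by a few columns, or *features*, of a dictionary $D=[d_1,\dots,d_p]$. The coefficients are commonly found from the lasso [1]:

$$\min_{w\in\mathbb R^p}\ \tfrac12\|y-Dw\|^2+\lambda\|w\|_1. \tag{1}$$

When $p$ is large, safe screening removes features that provably have zero weight, and a solver is applied to the rest [2, 3, 4, 5].

Wang, Chen and Ramadge [6] study the situation in which $D$ and $\lambda$ are fixed and many points $y$ must be coded. They observe that the intermediate problems of sequential screening are then only way points, which may be chosen freely. Their algorithm, DASS, chooses them by feedback so that every screening region has a prescribed diameter.

Two costs remain uncontrolled. The first is the size of the screened dictionary, whose regulation by feedback is proposed in [6] as future work. The second is the screening itself, since every step examines all $p$ features. Working set methods [7] and schedules that limit the active set [8] also pay this second cost.

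Several lines of work reduce it in restricted ways. Joint tests reject a cluster of similar features at once [9], and rely on such clusters being present. Greedy solvers can use nearest neighbor search [10, 11], with guarantees of approximate optimality. Sampling entries also gives approximate solutions, in time still linear in $p$ [12]. Exact linear programming queries take about $p^{1-1/\lfloor n/2\rfloor}$ time with near-linear space [13], a saving that disappears once $n$ exceeds $\log p$. Sublinear-time sparse recovery uses specially designed matrices [14]. We know of no published exact lasso method for general dictionaries whose cost per instance is $p^{1-\Omega(1)}$ with an exponent independent of $n$.

This paper makes three contributions.

First, we give a feedback scheme that regulates the screened dictionary. Let $M$ be the number of features that would survive a sphere test of radius $R$ centered at the *true* dual solution. The scheme finds the exact solution with room for $4M$ features, whatever happens along the regularization path. It needs only a coarse search for correlated features (Theorem 1).

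Second, and this is the main result, we carry out these searches for many instances together. We obtain exact solutions at a cost per instance that is polynomially smaller than $p$ (Theorem 2). For unit-norm data and fixed $R$, the saving in the exponent is of order $1/\log(1/\lambda)$ as $\lambda\to0$. For a restricted isometry of order $\Omega(k^{1+\delta})$ and $k$-sparse signals, it is of order $\delta$ (Corollary 1).

Third, we prove a conditional converse. It identifies the ranges of parameters over which the saving can stay bounded away from zero (Theorem 3).

Several ingredients come from earlier work. Our overflow step is analyzed like the perceptron [15], and our other step like minimization over a small ball [16, 17]. Amplifying correlations, summing over groups and applying fast matrix multiplication is Valiant's method [18]. Chebyshev amplification appears in [18, 19], and deterministic amplification by expanders in [20]. The converse rests on Rubinstein's theorem [21] and parallels Chen's dichotomy for maximum inner product [22]. The new element is the controller, which extracts an exact optimum from these approximate searches.

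Section 2 fixes notation, §3 develops the controller, §4 treats many instances, and §5 concludes. All proofs are in the supplementary material.

## 2 Background

Unmarked norms are Euclidean, and we assume $\|d_i\|\le1$. For $S\subseteq\{1,\dots,p\}$ let

$$\mathcal F_S=\{\theta: |d_i^T\theta|\le1\text{ for all }i\in S\},$$

and let $P_S$ be the projection onto $\mathcal F_S$. We write $\mathcal F$ when $S$ contains every feature. The projection satisfies

$$(v-P_Sv)^T(\theta-P_Sv)\le0\qquad\text{for all }\theta\in\mathcal F_S. \tag{2}$$

Put $u=y/\lambda$ and $\lambda_{\max}=\max_i|d_i^Ty|$. The dual of (1) maximizes $\frac12\|y\|^2-\frac12\|y-\lambda\theta\|^2$ over $\mathcal F$. Its solution $\hat\theta$ is the projection of $u$ onto $\mathcal F$. A vector $w$ solves (1) if and only if $\theta=(y-Dw)/\lambda$ satisfies

$$\theta\in\mathcal F,\qquad d_i^T\theta=\operatorname{sign}w_i\ \text{ whenever }w_i\ne0, \tag{3}$$

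and then $\theta=\hat\theta$ [3]. In particular, $P_Sv$ is computed by solving a *reduced lasso* with features $S$ and data point $\lambda v$.

As in [6], let $C\ge1$ bound the norm of the dual solution. Since $0\in\mathcal F$, we always have $\|\hat\theta\|\le\|y\|/\lambda$. Fix a radius $R\in(0,1)$, put $\beta=1-R$, and define

$$M=\#\{i:|d_i^T\hat\theta|>\beta\},\qquad \Lambda=\frac{C}{\beta R},\qquad \xi=\frac{\operatorname{artanh}\sqrt R}{\log\Lambda}. \tag{4}$$

The count $M$ depends only on the target instance, and our algorithms do not need to know it. We have $\Lambda\ge\max\{4,1/\beta\}$ and $\operatorname{artanh}\sqrt R=\log\big((1+\sqrt R)/\sqrt\beta\big)$. Hence

$$\frac{\log(1/\beta)}{2\log\Lambda}\le\xi\le1. \tag{5}$$

The notation $O^*$ hides a fixed polynomial in $n$, $\Lambda$, $\log p$ and the largest value of $\log(2+\|y\|/\lambda)$ among the instances. We count arithmetic operations and, separately, calls to an exact solver for reduced lassos. For rational inputs, each such call takes polynomial time [23], and the rounding allowed in Algorithm 1 keeps word lengths from growing between rounds.

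## 3 Overflow Controlled Sequential Screening

We first specify how the dictionary is accessed. Fix a tolerance $0<\eta<R/3$ and an integer budget $m\ge1$. A *lookup* at a point $z$ with $\|z\|\le C$ returns a set $S$ of at most $m$ features such that:

- **(L1)** every $i\in S$ has $|d_i^Tz|\ge\beta+2\eta$;
- **(L2)** if $|S|<m$, then $S$ contains every $i$ with $|d_i^Tz|\ge1-\eta$.

The lookup *overflows* if $|S|=m$. This is weak access. An overflowing lookup may miss every violated constraint and return only features whose correlation is close to $\beta$.

Overflow is nevertheless informative. At most $M$ of the returned features have correlation above $\beta$ with $\hat\theta$. So if $m$ is large enough, their signed average separates $z$ from $\hat\theta$.

When there is no overflow, $S$ describes $\mathcal F$ exactly within distance $\eta$ of $z$. We then advance by moving the data point of a reduced lasso from $\lambda z$ toward $y$. The parameter $\lambda$ never changes.

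> **Algorithm 1.** Start at $z=0$ and repeat the following round.
>
> 1. Obtain $S$ from a lookup at $z$.
> 2. If $|S|=m$, set $z^+=z-\frac{\eta}{m}\sum_{i\in S}\operatorname{sign}(d_i^Tz)\,d_i$.
> 3. If $|S|<m$, let $\theta(t)=P_S((1-t)z+tu)$ and take the first case that applies.
>    - (a) If $\|\theta(1)-z\|\le\eta$, return a solution of the reduced lasso with features $S$ and data $y$, padded with zeros.
>    - (b) If $\|\theta(0)-z\|\ge\eta/2$, set $z^+=\theta(0)$.
>    - (c) Otherwise, find by bisection a $t\in(0,1)$ with $\eta/2\le\|\theta(t)-z\|\le\eta$, and set $z^+=\theta(t)$.
> 4. Project $z^+$ onto the ball $\{\|\theta\|\le C\}$. Let the new $z$ be any point of that ball within $\eta^2/(32C)$ of the projection.

Both kinds of step reduce the distance to the unknown dual solution.

**Lemma 1.** *If $m\ge MR/\eta$, then every round that does not return satisfies*

$$\|z^+-\hat\theta\|^2\le\|z-\hat\theta\|^2-\eta^2/4 .$$

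**Theorem 1.** *Any vector returned by Algorithm 1 solves (1). If $\|\hat\theta\|\le C$ and $m\ge MR/\eta$, the algorithm returns within*

$$N=1+\lfloor 8C^2/\eta^2\rfloor$$

*rounds. Each round uses one lookup and $O(\log((C+\|u\|)/\eta))$ reduced lassos, each with fewer than $m$ features.*

One pass over the dictionary implements a lookup. With $\eta=R/4$, room for $\max\{1,4M\}$ features and $1+128C^2/R^2$ passes therefore suffice. This provides the regulation of dictionary size proposed in [6]. A budget that is too small can prevent termination, but it cannot cause a wrong answer.

## 4 Screening Many Instances

The gap between (L1) and (L2) makes a lookup cheaper than a pass. The next lemma widens this gap until one highly correlated feature outweighs a whole group of other features.

**Lemma 2.** *Let $\eta=\beta R/16$. There is an absolute constant $c_1\ge1$ with the following property. For every integer $g\ge2$ there are maps $\Phi,\Psi$ into $\mathbb R^L$, with $L=O^*(g^{c_1/\xi})$, each computable deterministically in $O^*(g^{c_1/\xi})$ operations. For all $\|d\|\le1$ and $\|z\|\le C$, the number $v=\Phi(d)^T\Psi(z)$ satisfies:*

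1. *$v\ge-1$;*
2. *$v\le1$ if $|d^Tz|\le\beta+2\eta$;*
3. *$v\ge2g$ if $|d^Tz|\ge1-\eta$.*

For any group $G$ of at most $g$ features, this gives the test

$$\Big(\sum_{i\in G}\Phi(d_i)\Big)^T\Psi(z)\le g. \tag{6}$$

If (6) holds, the lookup may skip $G$. If it fails, $G$ contains a feature that the lookup may return. The features of $G$ need not resemble each other. The tests for all groups and all instances form one rectangular matrix product, which yields our main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $D$ be any dictionary, and consider $q\le p$ lasso instances whose dual solutions have norm at most $C$. Let $M_j$ be the count (4) for instance $j$, and let $\bar M$ be the mean of the $M_j$. For every integer $1\le g\le q^{c\xi}$, a deterministic algorithm solves all the instances exactly using*

$$O^*\big(p/g+g\bar M\big)$$

*operations per instance, including all preprocessing. In addition, instance $j$ requires $O^*(1)$ reduced lassos with at most $32M_j/\beta$ features each.*

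Take $q=p$, fix $C$, $R$ and $\lambda$, and let $n$, the word length and the $M_j$ be $p^{o(1)}$. The total time is then $p^{2-c\xi+o(1)}$. This is less than the cost of computing $\lambda_{\max}$ for each instance in the usual way. Larger collections of instances can be split into batches of size $p$.

For $\|y\|=1$ and $\lambda\le1$ we may take $C=1/\lambda$. For fixed $R$, the exponent $\xi$ then decays only like $1/\log(1/\lambda)$.

For the dictionaries used in compressed sensing, bounds on $C$ and $M$ hold automatically.

**Corollary 1.** *There are absolute constants $c_0,c'>0$ such that the following holds for all $k\ge1$ and $0<\delta\le1$. Suppose that, for some $s\ge c_0k^{1+\delta}$ with $s\le p$,*

$$\tfrac12\|h\|^2\le\|Dh\|^2\le\tfrac32\|h\|^2\qquad\text{for all $s$-sparse }h.$$

*Consider $q\le p$ instances $y_j=Dx_j+e_j$, where $x_j$ is $k$-sparse and $\|e_j\|\le\lambda\sqrt k$. They can be solved exactly and deterministically with $O^*(p/q^{c'\delta})$ operations and $O^*(1)$ reduced lassos per instance. Both $\Lambda$ and the sizes of the reduced lassos are polynomial in $n$.*

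Thus sublinear amortized decoding needs no specially designed matrix. For example, a Gaussian matrix with normalized columns and $O(k^{1+\delta}\log p)$ rows satisfies the hypothesis with high probability [24].

When $M$ is large, the same lookups combine with the standard fully corrective greedy method to give approximate solutions.

**Corollary 2.** *Consider any dictionary and any $q\le p$ instances with $\|y_j\|/\lambda\le C$. Vectors whose objective values are within a factor $1/(1-R)$ of optimal can be found deterministically. The cost per instance is $O^*(p/q^{c\xi})$ operations and $O^*(1)$ reduced lassos with $O^*(1)$ features.*

One could try to obtain exact solutions from Corollary 2 and a duality gap test [5]. To guarantee a safe sphere of radius $R$, that test needs relative error of order $(\lambda R/\|y\|)^2$. The resulting saving in the exponent is only $O(\lambda R/\|y\|)$. Algorithm 1 avoids this loss because it never asks for a finer lookup than the margin at the solution provides.

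The dependence on $\xi$ cannot be removed, even at the ratio $\lambda/\lambda_{\max}=0.1$ studied in [6].

**Theorem 3.** *Assume the Strong Exponential Time Hypothesis (SETH). For every $\delta>0$ there is $\xi_0>0$ such that the following holds whenever $C\ge2$ and $\xi<\xi_0$. No deterministic algorithm that solves all batches of $p$ instances with dual norms at most $C$ can run in total time $O^*(p^{2-\delta})$ on the batches in which every instance has $M=1$ and $\lambda/\lambda_{\max}=0.1$.*

Theorems 2 and 3 give a dichotomy for instances with $M=p^{o(1)}$. Under SETH, a family of parameters $(C,R)$ with $C\ge2$ admits a saving in the exponent bounded away from zero if and only if $\xi$ is bounded away from zero on that family.

Finally, the controller also applies when instances arrive one at a time. We then answer lookups with a nearest neighbor index.

**Theorem 4.** *Fix $C>1$ and $R$, put $\alpha=R/(C-1+R)$, and fix $\rho\in(1-\alpha^2,1)$. Every dictionary has a randomized index of size $O^*(p^{1+o(1)})$ with the following property. Any instance with $\|\hat\theta\|\le C$ is solved exactly, with probability at least $1-1/p$, using $O^*(p^\rho(1+M)^{1-\rho})$ operations and $O^*(1)$ reduced lassos with $O(M)$ features.*

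## 5 Conclusion

Feedback from overflow keeps the screened dictionary comparable in size to the set of features that are nearly active at the target. It also reduces the exact lasso to coarse correlation search. As a result, many instances can be solved exactly without computing most of the correlations between features and instances.

These results are asymptotic. Our constant $c$ is very small and the polynomial hidden by $O^*$ has high degree, so Theorem 2 improves on a plain pass only for highly overcomplete dictionaries. We make no claim about practical speed. Theorem 3 is conditional, and it does not determine how fast the saving vanishes with $\xi$. That rate remains open, as does the possibility of a saving of order $\xi$ with a near-linear index when instances arrive one at a time.

## Supplementary Material

### Proof of Lemma 1

Suppose first that the lookup overflows. Let $a=\frac1m\sum_{i\in S}\operatorname{sign}(d_i^Tz)d_i$, so that $\|a\|\le1$. By (L1), $a^Tz\ge\beta+2\eta$. All features satisfy $|d_i^T\hat\theta|\le1$, and at most $M$ of them satisfy $|d_i^T\hat\theta|>\beta$. Hence

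$$a^T\hat\theta\le\beta+RM/m\le\beta+\eta .$$

Thus $a^T(z-\hat\theta)\ge\eta$, and

$$\|z-\eta a-\hat\theta\|^2\le\|z-\hat\theta\|^2-2\eta^2+\eta^2 .$$

Now suppose $|S|<m$. By (L2), every $i\notin S$ has $|d_i^Tz|<1-\eta$. Therefore

$$\theta\in\mathcal F_S\ \text{ and }\ \|\theta-z\|\le\eta\quad\Longrightarrow\quad\theta\in\mathcal F. \tag{7}$$

We claim that in cases (b) and (c),

$$(z-z^+)^T(\hat\theta-z^+)\le0. \tag{8}$$

In case (b) this is (2), because $z^+=P_Sz$ and $\hat\theta\in\mathcal F_S$. In case (c), (2) gives

$$(1-t)(z-z^+)^T(\hat\theta-z^+)+t\,(u-z^+)^T(\hat\theta-z^+)\le0 .$$

By (7), $z^+\in\mathcal F$. Applying (2) to the projection of $u$ onto $\mathcal F$ gives

$$(u-z^+)^T(\hat\theta-z^+)=(u-\hat\theta)^T(\hat\theta-z^+)+\|\hat\theta-z^+\|^2\ge0 .$$

Since $0<t<1$, (8) follows.

By (8), $\|z-\hat\theta\|^2\ge\|z-z^+\|^2+\|z^+-\hat\theta\|^2$. In both cases $\|z-z^+\|\ge\eta/2$. ∎

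### Proof of Theorem 1

If the algorithm returns $w$, then $(y-Dw)/\lambda=\theta(1)$, which lies in $\mathcal F$ by (7). The sign conditions in (3) hold because $w$ solves the reduced lasso. So $w$ solves (1).

Assume $\|\hat\theta\|\le C$ and $m\ge MR/\eta$. The projection in step 4 does not increase the distance to $\hat\theta$. Points of the ball are within $2C$ of $\hat\theta$, so the perturbation in step 4 adds at most $4C\cdot\eta^2/(32C)=\eta^2/8$ to the squared distance. By Lemma 1, each round that does not return decreases $\|z-\hat\theta\|^2$ by at least $\eta^2/8$. This quantity starts at $\|\hat\theta\|^2\le C^2$, which gives the bound $N$.

The function $t\mapsto\|\theta(t)-z\|$ is Lipschitz with constant $\|u-z\|\le\|u\|+C$. Until it succeeds, bisection maintains an interval at whose ends this function is below $\eta/2$ and above $\eta$. Such an interval has length greater than $\eta/(2\|u\|+2C)$. This bounds the number of reduced lassos. ∎

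### Proof of Lemma 2

We use two explicit constructions.

- There is a list of $L_0=O(n^2)$ vectors in $\{\pm1\}^n$ such that a uniformly chosen member has unbiased, 4-wise independent coordinates [25]. Its length is a power of 2. Repeating the list if necessary, we take $L_0$ to be a power of 4.
- For every perfect square $L$ there is an 8-regular multigraph on $L$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [26, Theorem 8.2]. Its $2h$-th power has degree $64^h$ and normalized nontrivial eigenvalues at most $(25/32)^h$. So for $0<\epsilon<1$ we can make these eigenvalues at most $\epsilon$ with a degree that is a power of 4 and at most $64\epsilon^{-17}$.

We construct functions

$$v_j(d,z)=\frac{B_j}{L_j}\sum_{\ell=1}^{L_j}\phi^j_\ell(d)\,\psi^j_\ell(z),\qquad |\phi^j_\ell|,\,|\psi^j_\ell|\le1,$$

where $B_j\ge1$ and $L_j$ is a power of 4.

**The first function.** Let $\sigma$ be a uniformly chosen member of the list. Put $X=\sigma^Td$ and $Y=\sigma^Tz/C$. Then $\mathbb E XY=d^Tz/C$. Both variables have second moment at most 1 and fourth moment at most 3.

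Let $\bar X,\bar Y$ be these variables clipped to $[-K,K]$, where $K=4C/\eta=64\Lambda$. Since $|X-\bar X|\le X^2/K$, we have $\mathbb E(X-\bar X)^2\le3/K^2$, and likewise for $Y$. By Cauchy–Schwarz,

$$|C\,\mathbb E\bar X\bar Y-d^Tz|\le2\sqrt3\,C/K\le\eta .$$

Define $v_0=C\,\mathbb E\bar X\bar Y/(\beta+3\eta)$. It has the required form, with coordinates $\bar X/K$ and $\bar Y/K$ and with $B_0=CK^2/(\beta+3\eta)\le4096\Lambda^3$.

If $|d^Tz|\le\beta+2\eta$, then $|v_0|\le1$. If $|d^Tz|\ge1-\eta$, then

$$|v_0|\ge\frac{1-2\eta}{\beta+3\eta}\ge\frac{(1-R/8)(1-3R/16)}{\beta}\ge\frac{1-R/2}{\beta}\ge\beta^{-1/2}=\cosh2\omega, \tag{9}$$

where $2\omega=\operatorname{artanh}\sqrt R=\xi\log\Lambda$.

**The recursion.** Put $\nu=R/16$ and $\epsilon_j=\nu/(2B_j^2)$. Take a graph as above on $L_j$ vertices, with eigenvalue bound $\epsilon_j$ and degree $\Delta_j$. Let $f_\ell=\phi^j_\ell(d)\psi^j_\ell(z)\in[-1,1]$, and let $Q$ be the average of $f_\ell f_{\ell'}$ over the directed edges $(\ell,\ell')$. Splitting $f$ into its mean and the orthogonal part gives $|Q-(v_j/B_j)^2|\le\epsilon_j$. Define

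$$v_{j+1}=\frac{2B_j^2Q-1}{1+\nu}=\frac{2v_j^2-1+\zeta_j}{1+\nu},\qquad|\zeta_j|\le\nu. \tag{10}$$

To write this in the required form, use one coordinate for each directed edge, with entries $\phi^j_\ell\phi^j_{\ell'}$ and $\psi^j_\ell\psi^j_{\ell'}/(1+\nu)$. Append three times as many constant coordinates, with entries $1$ and $-1/(6B_j^2(1+\nu))$. This gives

$$B_{j+1}=8B_j^2,\qquad L_{j+1}=4\Delta_jL_j .$$

**The three properties.** By (10), $v_j\ge-1$ for every $j\ge1$. Also $|v_j|\le1$ implies $|v_{j+1}|\le1$. This gives properties 1 and 2 for every $v_j$ with $j\ge1$.

For property 3, concavity of $\tanh$ gives $\tanh(\omega/2)\ge\frac14\tanh2\omega=\sqrt R/4$. So $\nu\le\tanh^2(\omega/2)$, which is equivalent to $(1+\nu)/(1-\nu)\le\cosh\omega$. If $|v_j|\ge\cosh x$ with $x\ge\omega$, then (10) gives

$$v_{j+1}\ge\frac{\cosh2x-\nu}{1+\nu}\ge\frac{1-\nu}{1+\nu}\cosh 2x\ge\frac{\cosh2x}{\cosh\omega}\ge\cosh(2x-\omega).$$

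Starting from (9), induction yields $v_j\ge\cosh((2^j+1)\omega)\ge\frac12e^{2^j\omega}$ for $j\ge1$.

Let $J\ge1$ be the least integer with $e^{2^J\omega}\ge4g$. Then $\Phi=(B_J/L_J)\phi^J$ and $\Psi=\psi^J$ have all three properties.

**The size.** Since $\Lambda\ge4$, we have $8B_j=(8B_0)^{2^j}\le\Lambda^{11\cdot2^j}$. Since $1/R\le\Lambda$, it follows that $1/\epsilon_j\le\Lambda^{23\cdot2^j}$ and $4\Delta_j\le\Lambda^{400\cdot2^j}$. Thus $L_J\le L_0\Lambda^{400\cdot2^J}$.

By the minimality of $J$ and the inequality $4g\le g^3$,

$$2^J\le2+\frac{2\log(4g)}{\omega}\le2+\frac{12\log g}{\xi\log\Lambda}.$$

Hence $L_J\le L_0\Lambda^{800}g^{4800/\xi}$. The first level takes $O(nL_0)$ operations. Each later level is computed by enumerating walks, in time linear in its length. So $c_1=4800$ suffices. ∎

### Proof of Theorem 2

Put $c=0.08/c_1$ and $\eta=\beta R/16$. For $m=1,2,4,\dots$, run Algorithm 1 afresh on all unfinished instances in lockstep, for $N$ rounds.

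By Theorem 1, every output is exact, and instance $j$ finishes no later than the first budget $m\ge16M_j/\beta$. So it only uses budgets $m\le\max\{1,32M_j/\beta\}$. There are $O^*(1)$ rounds in total. This gives the claim about reduced lassos, and it remains to implement one round of lookups.

If $g=1$, use plain passes. Otherwise apply Lemma 2. Since $g\le q^{c\xi}$, we have $L=O^*(q^{0.08})$ and $g\le q^{0.08}$.

**Correctness.** Partition the features into $\lceil p/g\rceil$ groups of size at most $g$. Evaluate the left side of (6) for every group and every current point $z$. For each unfinished instance, open the groups that fail (6) one at a time. In an opened group, compute the correlations directly and collect the features with $|d_i^Tz|\ge\beta+2\eta$. Stop when $m$ features are collected or no failing group remains.

Condition (L1) holds by construction. If a group contains a feature with $|d_i^Tz|\ge1-\eta$, then by properties 1 and 3 its score is at least $2g-(g-1)>g$. So that group fails (6), which proves (L2).

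**Cost of opening groups.** By property 2, every failing group supplies at least one feature. Each lookup therefore opens at most $m$ groups, at cost $O(mgn)$. The sum over instances is $O^*(qg(1+\bar M))$.

**Cost of the scores.** Forming the group sums and the vectors $\Psi(z)$ takes $O^*((p+q)q^{0.08})=O^*(pq/g)$ operations. The scores are the product of a $\lceil p/g\rceil\times L$ matrix and an $L\times q$ matrix, where finished instances contribute zero columns.

Coppersmith's theorem [27] states that an $h\times\lfloor h^{0.17}\rfloor$ matrix and an $\lfloor h^{0.17}\rfloor\times h$ matrix can be multiplied in $h^2\operatorname{polylog}h$ operations. Take $h=\lceil\sqrt q\,\rceil$. Both outer dimensions of our product are at least $h$, and $L=O^*(h^{0.17})$. The product therefore splits into $O^*(pq/(gh^2))$ products of this shape, at total cost $O^*(pq/g)$.

Since $g\le p/g$, all costs sum to $O^*(q(p/g+g\bar M))$. ∎

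### Proof of Corollary 1

We will choose $c_0\ge2$, so the restricted isometry constant of order $2k$ is at most $1/2$. By [24, Theorem 6.13], $D$ then has the robust null space property. In particular, there is an absolute constant $\tau$ such that

$$\|h_T\|_1\le\|h_{T^c}\|_1+\tau\sqrt k\,\|Dh\|\qquad\text{for all }h\text{ and all }|T|\le k .$$

Consider one instance $y=Dx+e$, with lasso solution $\hat w$. Let $h=\hat w-x$ and let $T$ be the support of $x$. Then $\lambda\hat\theta=e-Dh$. By (3),

$$-\hat\theta^TDh\le\|x\|_1-\|\hat w\|_1\le\|h_T\|_1-\|h_{T^c}\|_1\le\tau\sqrt k\,(\|e\|+\lambda\|\hat\theta\|).$$

Substitute this in $\lambda\|\hat\theta\|^2=\hat\theta^Te-\hat\theta^TDh$ and use $\|e\|\le\lambda\sqrt k$. This gives

$$\|\hat\theta\|^2\le(1+\tau)\sqrt k\,\|\hat\theta\|+\tau k .$$

Hence $\|\hat\theta\|\le C:=(2+\tau)\sqrt k$.

Set $\beta=\frac12k^{-\delta/2}$ and $c_0=16(2+\tau)^2$, so that $s\beta^2\ge4C^2$. Every set $S$ of $s$ features satisfies $\sum_{i\in S}(d_i^T\hat\theta)^2\le\frac32C^2$. Therefore $M<s$, and $s\le n$ because any $s$ features are linearly independent.

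Finally, $R\ge1/2$, so $\Lambda\le4(2+\tau)k$. By (5), $\xi$ is at least an absolute constant times $\delta$. Apply Theorem 2 with $g=\lfloor q^{c\xi}\rfloor$. ∎

### Proof of Corollary 2

Use the batched lookups of Theorem 2 with $m=1$ and $g=\lfloor q^{c\xi}\rfloor$. For each instance, start with $W=\emptyset$. In each round compute $\theta_W=P_Wu$, which has norm at most $C$, and make a lookup at $\beta\theta_W$.

If the lookup returns $i$, then $|d_i^T\theta_W|\ge1+R/8$. Add $i$ to $W$. The projection moves by at least $R/8$, so by (2) the quantity $\|u-\theta_W\|^2$ increases by at least $R^2/64$. This quantity never exceeds $C^2$, so there are at most $64C^2/R^2$ additions.

If the lookup is empty, then $\beta\theta_W\in\mathcal F$. Let $w$ solve the reduced lasso on $W$ and put $r=y-Dw=\lambda\theta_W$. Then $y^Tr=\|r\|^2+\lambda\|w\|_1$. The dual objective at $\beta\theta_W$ is

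$$\beta\,y^Tr-\tfrac12\beta^2\|r\|^2\ge\beta\big(\tfrac12\|r\|^2+\lambda\|w\|_1\big).$$

By weak duality, $w$ is within a factor $1/\beta$ of optimal. ∎

### Proof of Theorem 3

We may assume $\delta\le1/2$. Under SETH, Rubinstein's theorem [21] gives an $\epsilon\in(0,1)$, depending on $\delta$, with the following property. Given two sets $X,X'$ of $p$ points in $\{0,1\}^b$ with $b=O(\log p)$, no algorithm approximates their least Hamming distance $H$ within a factor $1+\epsilon$ in time $O(p^{2-\delta/2})$.

Pad with zeros so that $10b$ is a square and $b=\Theta(\log p)$. Choose $\kappa\in(0,1)$, depending only on $\delta$, so that Hamming balls of radius $\kappa b$ have at most $\sqrt p$ points. Enumerating these balls takes $O^*(p^{3/2})$ time and finds $H$ if $H\le\kappa b$. So assume $H>\kappa b$, and fix a rational $0<\gamma\le\epsilon\kappa/10$.

**Choice of $\xi_0$.** Suppose that $C\ge2$ and $\log(1/\beta)>\gamma\log C$. Then $R>1-2^{-\gamma}$, and so $\log\Lambda=O_\gamma(\log(1/\beta))$. By (5), $\xi$ is at least a positive constant depending only on $\gamma$. Call it $\xi_0$. Consequently, $\xi<\xi_0$ implies $\log(1/\beta)\le\gamma\log C$. In that case,

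$$t:=1+\lceil\log(1/\beta)/\gamma\rceil\le2+\log C .$$

**The instances.** Let $f(x)$ be the concatenation of $x$, its complement and $9b$ ones, divided by $\sqrt{10b}$. This is a unit vector, and

$$f(x)^Tf(x')=1-\frac{\operatorname{dist}(x,x')}{10b}\in[0.9,\,1].$$

The dictionary consists of the tensor powers $f(x)^{\otimes t}$ for $x\in X$, together with a unit vector $d_0$ in a new coordinate. Its dimension is polylogarithmic in $p$.

Fix an integer $r\in(\kappa b,b]$ and let $a=1-r/(10b)$. Take $\lambda=1$, and for each $x'\in X'$ form the instance

$$y=10d_0+u',\qquad u'=(1+\gamma)\,a^{-t}f(x')^{\otimes t}.$$

Repeat one instance so that the numbers of instances and features agree. The dual feasible set is a product $[-1,1]\times\mathcal F'$, so $\hat\theta$ is $d_0$ plus the projection of $u'$ onto $\mathcal F'$. For $C\ge2$,

$$\|\hat\theta\|^2\le1+(1.1\cdot0.9^{-t})^2\le1+1.85\,C^{0.22}\le C^2 .$$

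If $H\ge(1+\epsilon)r$, then every correlation with every $u'$ is nonnegative and at most $(1+\gamma)(1-\gamma)^t\le(1-\gamma)^{t-1}\le\beta$. Each instance then has $M=1$ and $\lambda_{\max}=10$, and its solution uses only $d_0$.

If $H\le r$, then some correlation is at least $1+\gamma$. For that instance $u'\notin\mathcal F'$, so its solution uses another feature.

**The reduction.** Run the supposed algorithm with its promised time limit. Call $r$ *clear* if it halts in time and all solutions use only $d_0$. If $r$ is clear, then $H>r$. If it is not, then $H<(1+\epsilon)r$.

The value $r=b$ is not clear. The least $r$ that is not clear therefore satisfies $r\le H<(1+\epsilon)r$. Trying every $r$ approximates $H$ in time $p^{2-\delta}\operatorname{polylog}p$, which is a contradiction. ∎

### Proof of Theorem 4

We use the near-linear space case of [28, Theorem 1.1]. Fix $\chi>1$ and a radius $r$. Any $p'$ points in Euclidean space have a randomized index of size $O^*(p'^{\,1+o(1)})$ with query time $O^*(p'^{\,\rho'+o(1)})$, where $\rho'=1-(1-\chi^{-2})^2$. If some point is within $r$ of the query, the index returns a point within $\chi r$ with constant probability.

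Represent feature $i$ by the two unit vectors $(\pm d_i,\sqrt{1-\|d_i\|^2},0)$. Represent $z$ by $(z/C,0,\sqrt{1-\|z\|^2/C^2})$. Their squared distances are $2\mp2d_i^Tz/C$. Put

$$r^2=\frac{2(C-1+\eta)}{C},\qquad\chi^2=\frac{C-\beta-2\eta}{C-1+\eta}.$$

Feature $i$ has a representative within $r$ of the query exactly when $|d_i^Tz|\ge1-\eta$. It has one within $\chi r$ exactly when $|d_i^Tz|\ge\beta+2\eta$. As $\eta\to0$, $1-\chi^{-2}\to\alpha$. Fix $\eta<R/3$ small enough that $\rho'<\rho$.

Pad the dictionary with zero features, place the features at the leaves of a complete binary tree, and build an index at each node. Use $O(\log p)$ independent repetitions, and verify each answer directly.

A lookup proceeds level by level from the root, querying the children of those nodes that returned a feature. If $m$ nodes on one level return features, these features are distinct and the lookup outputs them. Otherwise it outputs the features returned at the leaves. Condition (L1) always holds, and (L2) holds unless some index fails. The cost of level $\ell$ is

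$$O^*\big(\min\{2^\ell,2m\}\,(p/2^\ell)^\rho\big)=O^*(m^{1-\rho}p^\rho).$$

Run Algorithm 1 for $N$ rounds with each budget $m=1,2,4,\dots$, up to the first that is at least $pR/\eta$. Give each of these $O(\log p)$ rounds its own independent copy of the tree. Each query point is then independent of the copy that answers it. By a union bound, no index fails with probability at least $1-1/p$. In that event, Theorem 1 gives an exact solution at a budget $m=O(1+M)$. ∎
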